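# Uncoupled Pure-Action Automata with Many Players: When Are 2m States Needed?

Claude

*Autonomous unpublished manuscript*

**Abstract**

How many states do uncoupled automata need to reach a pure Nash equilibrium in every $n$-player game that has one? We consider automata that play a pure action in each state and begin at designated starting states. Once $n$ exceeds an absolute constant, deterministic automata with two states per action suffice. If every player has $m$ actions, $m\to\infty$ and $n\ge(\ln m)^6$, then the minimal number of states is $2m-\lfloor(1+o(1))\,m\ln\ln m/n\rfloor$ for deterministic transitions and $2m-\lfloor(1+o(1))\,m\ln m/n\rfloor$ for stochastic transitions. In this range, the lower bound of $2m$ stated by Babichenko (2007) holds for pure-action automata above a sharp threshold on the number of players, and fails below it.

## 1 Introduction

A game is played repeatedly by players who see each other's actions but know only their own payoffs. Following Hart and Mas-Colell [6], their strategies are called *uncoupled*. We ask how small these strategies can be, as finite automata, if play is to settle at a pure Nash equilibrium whenever there is one.

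Hart and Mas-Colell [7] achieve convergence with randomization and two periods of recall. Jaggard, Lutz, Schapira and Wright [8] achieve it deterministically, from every initial history, with three periods of recall, or two if everyone has at least four actions. The closest work is that of Babichenko [1], who counts states. For a player with $m^i$ actions he obtains $2m^i$ states with stochastic transitions (Theorem 8), and $O(\max_j m^j+n\log n)$ states with deterministic transitions and pure actions (Theorem 13). His Theorem 10 states that, for $n\ge4$, the players cannot all have fewer than $2m^i$ states.

We determine how far these bounds can be improved for pure-action automata with many players. First, $2m^i$ states suffice without any randomization, once $n$ exceeds an absolute constant. Second, when all players have $m$ actions, we prove a lower bound which shows that $2m$ is exactly optimal for $n$ large in terms of $m$. Third, for large $m$ and $n\ge(\ln m)^6$, we construct automata that match this lower bound in its second-order term.

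The third result shows that Theorem 10 of [1] is false as stated, even for deterministic automata. Its proof finds states from which no equilibrium can be reached, but does not show that play enters them from the starting states. Our automata have absorbing states of this kind, and enter them only after an equilibrium has been verified.

Section 2 gives the model and the results. Section 3 constructs automata with $2m^i$ states, and Section 4 treats smaller automata. The proof of Theorem 6 is in Appendix A.

## 2 The Model

### 2.1 The Game

The players are $N=\{1,\dots,n\}$. Player $i$ has a set $A^i$ of $m^i\ge2$ actions. Elements of $A=\prod_iA^i$ are called *profiles*. With $A$ fixed, a game is a tuple $U=(u^1,\dots,u^n)$ of payoff functions $u^i:A\to\mathbb R$; ties are allowed. An *equilibrium* will always mean a pure Nash equilibrium, that is, a profile at which every player best-replies.

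### 2.2 Automata

A *pure-action automaton* for player $i$ consists of a finite set of states $\Psi^i$, a starting state, an action function $\Psi^i\to A^i$, and a transition function $A\times\Psi^i\to\Delta(\Psi^i)$. In each period every player plays the action of his state, observes the profile, and draws his next state independently of the others. The transitions are *deterministic* if all these draws are degenerate. We regard deterministic transitions as a special case of *stochastic* ones.

### 2.3 Strategy Mappings

An *uncoupled mapping* gives player $i$ an automaton $\varphi^i(u^i)$ that depends on the game only through $u^i$. It is a *PN-mapping* if, in every game that has an equilibrium, almost surely some equilibrium is played in all periods from some time on.

Suppose that all players have $m$ actions. Let $K_d(n,m)$ be the least $k$ for which there is an uncoupled PN-mapping to pure-action automata with deterministic transitions and at most $k$ states each. Define $K_s(n,m)$ in the same way for stochastic transitions.

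### 2.4 The Results

- There is an absolute constant $n_0$ such that, for $n\ge n_0$ and arbitrary $m^1,\dots,m^n$, deterministic pure-action automata with $2m^i$ states suffice (Theorem 4).

- For pure-action automata and $m$ actions per player, the minimal number of states is as follows (Theorems 5 and 6).

| | deterministic transitions | stochastic transitions |
|---|---|---|
| lower bound, all $n\ge3$, $m\ge2$ | $m+m\,(64\log_2 2m)^{-1/(n-2)}$ | $m+m\,(128m)^{-1/(n-2)}$ |
| value, $m\to\infty$, $n\ge(\ln m)^6$ | $2m-\left\lfloor(1+o(1))\frac{m\ln\ln m}{n}\right\rfloor$ | $2m-\left\lfloor(1+o(1))\frac{m\ln m}{n}\right\rfloor$ |

The constant $n_0$ given by our proof is large, and we have not optimized it. We do not determine the minimum for fixed $n$ and growing $m$.

## 3 Automata with $2m^i$ States

### 3.1 Flowcharts

Let the actions of each player form a cyclic group, and let his states be the pairs $(x,b)$, where $x$ is the action he plays and $b\in\{0,1\}$ is a private *bit*. A *configuration* lists the states of all players. We write $e_j$ for the $j$th unit vector, and $1_S=\sum_{j\in S}e_j$. A player's *rule at $a$* is his transition when the profile $a$ is played.

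**Definition 1** *Under a **writing rule**, the player keeps his action, and his new bit is a function of his old bit. Under a **moving rule**, he keeps his state if his bit is 0, and goes to a prescribed, possibly random, state if his bit is 1.*

Whenever we specify no rule, the player keeps his state. This is a writing rule.

**Lemma 2** *Suppose that every rule at $a$ is a writing rule or a moving rule. If the profile is $a$ and all bits are 0, then $a$ is played forever.*

**Proof.** As long as $a$ is played, a player with a writing rule keeps his action, and a player with a moving rule keeps both his action and the bit 0. ■

Thus a profile can be used for communication and still serve as the final equilibrium. We use such profiles to run programs on the bits.

Fix a set $S$ of players, called *signalers*. A *flowchart* is a finite acyclic directed graph with three kinds of nodes.

- A *write* node sets the bits of some players outside $S$ to given constants. It has one successor.
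- A *test* node names a player $j\notin S$. It has two successors, selected by $j$'s bit.
- An *exit* has no successor.

Assign to each node $\nu$ a vector $v_\nu$ supported on $S$, and to each test node a second such vector $v'_\nu$. Given a base profile $z$, the *control profiles* are all the $z+v_\nu$, together with $z+v'_\nu$ and $z+v'_\nu+e_j$ for each node $\nu$ that tests a player $j$.

**Lemma 3** *Suppose that the control profiles are distinct. There are payoff-independent writing and moving rules at the control profiles, other than those of the exits, with the following property. If the profile is $z+v_\nu$ and all signalers have bit 1, then play executes the flowchart from $\nu$, using at most two periods per node. It arrives at $z+v_\eta$, where $\eta$ is the exit reached, with the bits as the flowchart leaves them.*

**Proof.** Say that the signalers *display* $v$ if each $i\in S$ has the moving rule with target $(z^i+v^i,1)$.

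At a write node with successor $\nu^+$, the signalers display $v_{\nu^+}$, and the players concerned use constant writing rules.

Let $\nu$ test $j$ and have successors $\nu_0,\nu_1$. At $z+v_\nu$ the signalers display $v'_\nu$, and $j$ has the moving rule with target $(z^j+1,1)$. If his bit is 0, the next profile is $z+v'_\nu$, where the signalers display $v_{\nu_0}$. If it is 1, the next profile is $z+v'_\nu+e_j$, where they display $v_{\nu_1}$ and $j$ has the moving rule with target $(z^j,1)$. ■

At an exit we may prescribe any writing and moving rules. We will use three routines.

- To *read* $\ell$ bits, branch on their values. This takes $O(2^\ell)$ nodes.
- To *copy* $\ell$ bits to other players, test and write them one at a time. This takes $O(\ell)$ nodes.
- To *jump* to a prescribed configuration, set all bits to 1 and go to an exit at which everyone has a moving rule. The configuration may depend on $z$.

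### 3.2 Deterministic transitions and pure actions

The players will examine the profiles one after another. Only a few profiles are reserved for flowcharts. At each of the others, a team of players loads into its bits the instructions for continuing the search, while the remaining players record whether they best-reply.

**Theorem 4** *There is a constant $n_0$ such that, for all $n\ge n_0$ and $m^1,\dots,m^n\ge2$, there is an uncoupled PN-mapping to pure-action automata with deterministic transitions in which player $i$ has $2m^i$ states. If the game has an equilibrium, play settles at one within $O(n|A|)$ periods.*

**Proof.** Identify $A^i$ with $\mathbb Z_{m^i}$. Put $o^i(a)=0$ if $i$ best-replies at $a$, and $o^i(a)=1$ otherwise. Player $i$'s rules will depend on the game only through $o^i$. All implied constants are absolute.

**Step 1: Clusters.** We use the standard fact that a maximal packing yields a covering, as in Gilbert's bound [4]. Let $V=\{1_S:|S|\le3\}$, and let $Z\subseteq A$ be maximal such that the sets $z+V$, $z\in Z$, are disjoint. By maximality, every set $a+V$ meets some $z+V$. Hence

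$$a=z+1_{P(a)}-1_{Q(a)},$$

where $P(a)$ and $Q(a)$ are disjoint sets of at most three players each. Fix one such representation for each $a$, using $a=z+1_S$ when $a\in z+V$. This partitions $A$ into *clusters* $C_z\supseteq z+V$. The players in $P(a)\cup Q(a)$ are called *displaced at $a$*.

Fix also a family $\mathcal D$ of $O(\log n)$ subsets of $N$ such that, for all disjoint $P,Q$ of size at most three, some $D\in\mathcal D$ contains $P$ and misses $Q$. Such a family exists because a random subset works for a given pair with probability at least $1/64$, and there are at most $(n+1)^6$ pairs.

**Step 2: Teams and their flowcharts.** Choose disjoint teams $T_1,\dots,T_{21}$. Each consists of $\lfloor n/42\rfloor$ signalers and $\lfloor n/42\rfloor$ further players, whose bits form its *register*.

The flowchart of $T_t$ has $O(n\log n)$ *endings*:

- an exit $(D,t',j)$ for each $D\in\mathcal D$, $1\le t'\le21$ and $j\in N\cup\{\text{none}\}$;
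- an exit $(D,\text{halt})$ for each $D\in\mathcal D$;
- one jump.

An *instruction* consists of six slots, each blank or naming a player outside $T_t$, and the name of an ending. It takes $O(\log n)$ bits. The register holds two instructions, one for *success* and one for *failure*.

The flowchart has a *general entry*, which tests all players outside $T_t$. For each $j\notin T_t$ it also has an *entry for $j$*, which tests $j$ alone. The outcome is success if all tested bits are 0, and failure otherwise. The flowchart then carries out the corresponding instruction. It sets all bits outside $T_t$ to 0. It reads the slots one at a time, setting the bit of each named player to 1, and the branches merge after each slot. Finally it reads the name of the ending and goes there.

This takes $O(n\log n)$ nodes. For large $n$ we can therefore take all the vectors $v_\nu,v'_\nu$ to be indicators of distinct pairs of the team's signalers. All control profiles with base $z$ then lie in $z+V$. They are distinct, also across teams, because such a pair together with a tested player contains exactly one pair of signalers of a single team. Apply Lemma 3 to every team and every $z\in Z$.

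Each cluster contains $O(n\log n)$ control profiles. Call its other profiles *ordinary*.

**Step 3: Visits.** Fix $z$. For each control profile $a\in C_z$ and each player $j$, choose an ordinary profile $z+1_S$ with $|S|=3$ and $j\notin S$. Call it the *host* of $(a,j)$, and call $j$ its *guest*. We need $O(n^2\log n)$ hosts, and $\binom{n-1}{3}$ triples avoid any given $j$. So for large $n$ the hosts can be chosen distinct.

Each *candidate* $a\in C_z$ is examined by a list of *visits*. Every visit takes place at an ordinary profile, called its *site*.

- An ordinary candidate $a$ has two *direct* visits, both with site $a$.
- A control candidate $a$ has $n$ *hosted* visits, one at the host of each pair $(a,j)$.

No profile is the site of more than three visits.

Order $Z$ cyclically, and order the candidates in each cluster. If a visit succeeds, the search goes to the next visit of the same candidate, or halts at that candidate if no visit remains. If a visit fails, the search goes to the first visit of the next candidate, or jumps to the first visit of the next cluster if no candidate remains. Apart from the jump, each outcome thus has a *target* profile in $C_z$: the next site, or the profile at which to halt.

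For a profile $p$, let $F(p)$ consist of the players displaced at $p$, together with its guest if $p$ is a host. Then $|F(p)|\le6$. Assign to each visit a team that misses $F(p)$ for its site and for its targets, giving different teams to visits with the same site. At most $18+2$ teams are excluded at each choice, so this is possible.

The *initial configuration* of a visit has the site as its profile. The bit is 1 exactly for the displaced players, the members of the assigned team and, if the visit is hosted, the guest. The starting states of the automata form the initial configuration of the first visit of some fixed cluster.

**Step 4: Rules at an ordinary profile $p\in C_z$.** A player $i$ with bit 0 goes to $(p^i,o^i(p))$. A player with bit 1 acts as follows.

- If he is displaced at $p$, he goes to $(z^i,o^i(p))$.
- If $p$ is the host of $(a,i)$, he goes to $(p^i,o^i(a))$.
- If he is a signaler in the team of a visit at $p$, he goes to $(z^i+v^i_\nu,1)$. Here $\nu$ is the general entry for a direct visit, and the entry for the guest for a hosted visit.
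- If he belongs to the register of such a team, he keeps his action and takes his bit of that visit's two instructions, which are specified in Step 5.
- Otherwise he keeps his state.

These cases are disjoint by the choice of teams.

One period after the initial configuration of a visit, the profile is $z+v_\nu$, the team's signalers have bit 1, and its register is loaded. In a direct visit for $a$, every player $i$ outside the team has bit $o^i(a)$. In a hosted visit for $a$, the guest $j$ has bit $o^j(a)$. So the visit succeeds exactly when all the tested players best-reply at the candidate.

**Step 5: Rules at the endings.** The jump leads to the initial configuration of the first visit of the next cluster. An instruction to jump has blank slots.

The instruction for a target $p$ names the players displaced at $p$, and uses a set $D\supseteq P(p)$ that misses $Q(p)$. To start a visit with team $T_{t'}$, it selects $(D,t',j)$, where $j$ is the guest for a hosted visit and "none" for a direct one. To halt, it selects $(D,\text{halt})$.

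At the exit $(D,t',j)$ of $T_t$, each player $i\in T_t\cup T_{t'}\cup\{j\}$ goes to the action $z^i$. His new bit is 1 if $i\in T_{t'}\cup\{j\}$, and 0 otherwise. This is done by moving rules for the signalers of $T_t$, and by writing rules for the rest. Every other player has the moving rule with target $(z^i+1,1)$ if $i\in D$, and $(z^i-1,1)$ if $i\notin D$.

The players displaced at $p$ lie outside $T_t\cup T_{t'}\cup\{j\}$, and on arrival at the exit they are exactly the players outside $T_t$ with bit 1. Hence the next configuration is the required initial configuration.

At $(D,\text{halt})$, the members of $T_t$ go to $(z^i,0)$ in the same way. Everyone else has the moving rule with target $(z^i\pm1,0)$, with the sign again given by $D$. The result is the profile $p$ with all bits 0.

**Step 6: Convergence.** By Steps 4 and 5, play follows the search of Step 3. The two direct visits of an ordinary candidate have disjoint teams, so together they test every player. The hosted visits of a control candidate also test every player. Hence the search halts at the first candidate $a$ that is an equilibrium, with all bits 0.

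If $a$ is ordinary, this configuration is fixed, since $o^i(a)=0$ for all $i$. If $a$ is a control profile, it is played forever by Lemma 2. Finally, there are at most $3|A|$ visits, and each takes $O(n)$ periods. ■

## 4 Automata with Fewer than $2m$ States

From now on every player has $m$ actions.

### 4.1 The lower bound

An indifferent player with fewer than $2m$ states has actions that he can never leave. This observation is essentially Lemma 4 of [1], and goes back to [7]. We show that the remaining profiles may be too few for the others to find out whether such an action is safe.

The proof uses a fooling-set argument, as in the communication bounds for equilibria in [3] and [5]. We combine it with a count of bounded-memory protocols, a method used for example in [2].

**Theorem 5** *For all $n\ge3$ and $m\ge2$,*

$$K_d(n,m)\ge m+m\,(64\log_2 2m)^{-1/(n-2)},\qquad K_s(n,m)\ge m+m\,(128m)^{-1/(n-2)}.$$

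**Proof.** Put $L=\log_2 2m$ in the deterministic case and $L=2m$ in the stochastic case. Take an uncoupled PN-mapping with at most $k=m+r$ states per player. We may assume $k<2m$. We will show that $r\ge1$ and

$$(m/r)^{n-2}\le64L. \tag{1}$$

Let $A^i=\mathbb Z_m$. Give players $3,\dots,n$ the constant payoff 0, which fixes their automata. A *slice* is a set of profiles obtained by fixing the actions of these players. There are $M=m^{n-2}$ slices.

**Absorbing states.** Every profile $a$ is the unique equilibrium of some such game. On the slice of $a$, make $a^1$ and $a^2$ strictly dominant. At a profile $x$ in any other slice, pay player 1 one unit if $x^2=x^1$, pay player 2 one unit if $x^2=x^1+1$, and pay nothing otherwise.

It follows that each action of a player $i\ge3$ is played in some state. If it is played in only one state, that state is absorbing. Indeed, suppose the state were left with positive probability at a profile $a$ containing this action. Then $a$ would be played forever with probability 0, even in the game where it is the unique equilibrium.

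Let $D^i$ be the set of actions that $i$ plays in at least two states. Then $|D^i|\le r$. Also $D^i\neq\emptyset$, since otherwise $i$ would never change his action. So $r\ge1$. The set

$$R_0=A^1\times A^2\times D^3\times\dots\times D^n$$

consists of at most $r^{n-2}$ slices. We may assume $r^{n-2}\le M/2$, since otherwise (1) holds.

**A family of games.** Call a subset of $A^1\times A^2$ a *pattern* if it meets every line $A^1\times\{x^2\}$ and its complement meets every line $\{x^1\}\times A^2$. The number $\sigma$ of patterns is at least $2^{m^2/4}$. For $m=2$, the two diagonals are patterns. For $m\ge3$, so are the $2^{m^2-2m}$ sets that contain $\{x^2=x^1\}$ and miss $\{x^2=x^1+1\}$.

Let $\mathcal X$ be the family of the $\sigma^M$ sets $X\subseteq A$ that form a pattern in every slice. For $X,Y\in\mathcal X$, let $U(X,Y)$ be the game in which $u^1$ is the indicator of $X$ and $u^2$ is the indicator of $A\setminus Y$. Each of these two players can always obtain 1. Hence the set of equilibria is $X\setminus Y$.

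**Records.** Pad the automata of players 1 and 2 to $k$ labeled states. The *record* of $X$ lists, for each of these two players in $U(X,X)$:

- his starting state and action function;
- the support of his transition at each pair $(a,s)$ such that $a\in R_0$ and his action in $a$ is the action of the state $s$.

Each player has at most $kmr^{n-2}$ such pairs, and each support has at most $2^L$ possible values. So the binary logarithm of the number of records is at most

$$2\left(\log_2k+k\log_2m+kmr^{n-2}L\right)\le4kmr^{n-2}L\le8m^2r^{n-2}L. \tag{2}$$

Let $\mathcal C\subseteq\mathcal X$ consist of the sets with a given record. By uncoupledness, all games $U(X,Y)$ with $X,Y\in\mathcal C$ have the same positive-probability histories, up to and including the first profile outside $R_0$.

If none of these histories leaves $R_0$, put $R=R_0$. Otherwise fix one that does. At its end some player $i\ge3$ plays an action $x\notin D^i$, which he then plays forever. In this case put $R=\{a:a^i=x\}$.

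In both cases $R$ is a union of at most $M/2$ slices, and in all these games play eventually stays in $R$ with positive probability. Therefore, if one of these games has an equilibrium, it has one in $R$.

Suppose that $X,Y\in\mathcal C$ agree on $R$. Then $X\setminus Y$ misses $R$, so it is empty. The same holds for $Y\setminus X$, so $X=Y$. Thus $|\mathcal C|\le\sigma^{M/2}$, and there are at least $\sigma^{M/2}\ge2^{m^n/8}$ records. Comparison with (2) gives (1). ■

### 4.2 The matching upper bound

Theorem 5 limits the number of states that can be saved. With enough players, this limit is asymptotically attained.

**Theorem 6** *Let $(K,\lambda)$ be either $(K_d,\ln\ln m)$ or $(K_s,\ln m)$. For every $\varepsilon\in(0,1)$ there is $m_0$ such that, for all $m\ge m_0$ and $n\ge(\ln m)^6$,*

$$\left\lfloor(1-\varepsilon)\frac{m\lambda}{n}\right\rfloor\;\le\;2m-K(n,m)\;\le\;(1+\varepsilon)\frac{m\lambda}{n}.$$

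Appendix A contains the proof. Since $K$ is an integer, we obtain the thresholds.

**Corollary 7** *Under the assumptions of Theorem 6, $K(n,m)<2m$ if $n\le(1-\varepsilon)m\lambda$, and $K(n,m)=2m$ if $n>(1+\varepsilon)m\lambda$.*

Theorems 4 and 5 also give information outside this range. For every $m\ge2$, we have $K_d=K_s=2m$ once $n\ge n_0$ and $n>2+m\ln(128m)$. Moreover, $K_d=(2-o(1))m$ whenever $m\to\infty$ and $n/\ln\ln m\to\infty$.

## 5 Appendix A. Proof of Theorem 6

**Proof.** All asymptotic statements are for $m\to\infty$ with $\varepsilon$ fixed, uniformly in $n$. With $L$ as in the proof of Theorem 5, that theorem gives

$$2m-K\le m\left(1-(64L)^{-1/(n-2)}\right)\le\frac{m\ln(64L)}{n-2}=(1+o(1))\frac{m\lambda}{n}.$$

It remains to construct automata with $2m-h$ states, where $h=\lfloor(1-\varepsilon)m\lambda/n\rfloor$. If $h=0$, use Theorem 4. So let $h\ge1$. Then $n\le m\ln m$ and $h\le m/(\ln m)^5$.

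The search will use only $r=m-h$ actions of each player. To make up for the missing profiles, each site will serve $B$ candidates, where

$$B=\lfloor\log_3r\rfloor\ \text{ in the deterministic case},\qquad B=\lfloor r/3\rfloor\ \text{ in the stochastic case}.$$

Put $q=\lfloor r/h\rfloor$ and $\theta=(1+1/q)^n$. Since $q=(1-o(1))m/h$, we have $\theta\le e^{(1-\varepsilon/2)\lambda}$ for large $m$. In both cases $B=\Theta(e^\lambda)$, so

$$\theta=o(B). \tag{3}$$

**Step 1: States and teams.** Each player has $r$ *working* actions, identified with $\mathbb Z_r$, with two states each as in Section 3.1. His $h$ *extra* actions have one state each. This makes $2m-h$ states. At a profile containing an extra action, everyone keeps his state. Fix a map $\pi$ from working actions to extra actions under which every extra action has at least $q$ preimages.

Let $G=2\lceil\ln^2m\rceil$, and choose disjoint teams $T_t$, $t\in\mathbb Z_G$. Each team has:

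- seven signalers, one of each *class* $1,\dots,7$;
- $\lceil\log_2r\rceil$ *movers* of each class, with *weights* $1,2,4,\dots$;
- a register of $O(\ln^3m)$ players, divided into a *counter*, a *link* and a *word field*.

This takes $O(\ln^5m)\le n$ players. All players other than signalers and movers have class 1.

Let $\Gamma=\mathbb Z_r^7$. The *syndrome* $c(a)\in\Gamma$ of $a\in\mathbb Z_r^n$ lists the sums of the actions in the seven classes. Put $Z=\ker c$, so that $|Z|=r^{n-7}$.

The binary digits of the coordinates of $\gamma\in\Gamma$ select a set of movers of $T_t$. Let $\mu_t(\gamma)$ be the vector equal to the weight on each selected mover, and to 0 elsewhere. Then $c(\mu_t(\gamma))=\gamma$. So for each $t$, every working profile has a unique expression $z+\mu_t(\gamma)$ with $z\in Z$.

**Step 2: Distributing the candidates.** For $a\in A$, let $J(a)$ be the set of players with extra actions. Call $a$ *light* if $|J(a)|\le\ln^2m$, and *heavy* otherwise.

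Let $a$ be light and $J=J(a)$. Choose uniformly a team $T_t$ that misses $J$; there are at least $G/2$ of them. Independently, replace each extra action in $a$ by a uniformly chosen $\pi$-preimage. Write the resulting profile as $z+\mu_t(\gamma)$. Then

$$a^i=\pi(z^i)\ \text{ for } i\in J,\qquad a^i=z^i+\mu_t(\gamma)^i\ \text{ for } i\notin J. \tag{4}$$

Fix $(z,t)$. By (4), a pair $(\gamma,J)$ determines $a$, and this $a$ produces $(z,t,\gamma)$ with probability at most $(2/G)q^{-|J|}$. Summing over $\gamma$ and $J$, the expected number of light profiles sent to $(z,t)$ is at most $2\theta|\Gamma|/G$.

By Hall's theorem, we can therefore assign every light profile to one of its possible pairs $(z,t)$ so that no pair receives more than $\lceil2\theta|\Gamma|/G\rceil$ profiles. The *word* of $a$ records the corresponding $\gamma$ and a list of the members of $J$.

Since $nh/r\le2\ln m$, for large $m$ the number of heavy profiles is

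$$\sum_{l>\ln^2m}\binom nl h^lr^{n-l}\le r^n\sum_{l>\ln^2m}\left(\frac{2e\ln m}{l}\right)^l\le r^n\,2^{1-\ln^2m}\le|Z|.$$

Assign them to distinct pairs $(z,0)$, and give each the word "heavy". All words can be encoded with a common length $w=O(\ln^3m)$, which we take as the size of the word field.

Split the profiles assigned to $(z,t)$ into *batches* of $B$ candidates, repeating a candidate if necessary to fill the last batch. By (3), each pair $(z,t)$ has $o(|\Gamma|/G)$ batches.

**Step 3: Allocating profiles.** Each team will have one flowchart, described in Step 5, whose graph does not depend on $z$. Each team $T_t$ also needs a *return vector* $\rho_t$ supported on its signalers. We will check that at most $m^4$ vectors $v_\nu,v'_\nu,\rho_t$ are needed in total.

Choose their syndromes at pairwise Hamming distance at least 3. A greedy choice provides at least $r^7/(21r^2)>m^4$ such elements of $\Gamma$. Each is the syndrome of a unique vector on the signalers of the relevant team.

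Call a profile a *return profile of $T_t$* if its syndrome is within distance 1 of $c(\rho_t)$. Adding $e_j$ changes exactly one coordinate of the syndrome. Hence the control profiles, over all teams and all $z\in Z$, are distinct, and none of them is a return profile. So Lemma 3 applies.

At most $7rm^4=o(|\Gamma|)$ syndromes are within distance 1 of a chosen one. Partition the others into sets $\Gamma_t$, $t\in\mathbb Z_G$, each of size at least $|\Gamma|/(2G)$.

Give each batch of $(z,t)$ two *addresses* $\gamma_1\in\Gamma_{t+1}$ and $\gamma_2\in\Gamma_t$, with no address used twice for the same $z$. Step 2 shows that there are enough addresses. The *first site* of the batch is $z+\mu_{t+1}(\gamma_1)$, with team $T_{t+1}$. Its *second site* is $z+\mu_t(\gamma_2)$, with team $T_t$. A site determines its address, hence its team, $z$ and its batch. No site is a control profile or a return profile.

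**Step 4: The search.** Consider a site with team $T_\tau$, and let $j$ be the $\ell$th player outside $T_\tau$. His *verdict* on a candidate of the batch is 2 if he does not best-reply at that candidate. Otherwise it is the $\ell$th bit of the candidate's word, or 0 if $\ell>w$.

His *report* is a number $y\in\{0,\dots,r-1\}$, defined as follows.

- In the deterministic case, it encodes all $B$ verdicts. This is possible since $3^B\le r$.
- In the stochastic case, it encodes a fresh uniform index in $\{1,\dots,B\}$ and the verdict on that candidate. This is possible since $3B\le r$.

A *query* $(j,\beta)$ obtains a report from $j$. It *succeeds* if the report contains a verdict on candidate $\beta$ and this verdict is not 2.

To examine candidate $\beta$ of a batch, query in order all players outside $T_{t+1}$ at the first site, and then all players outside $T_t$ at the second site. At the first failure, go on to the next candidate. If all queries succeed, halt at the candidate. The search runs through the batches of each $z$ in a fixed order, and cyclically through those $z$ that have batches.

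**Step 5: Implementation.** The initial configuration of a query $(j,\beta)$ at the site $z+\mu_\tau(\gamma)$ has that site as its profile. The signalers of $T_\tau$ have bit 1, its movers hold the digits of $\gamma$, and its counter holds $(j,\beta)$. Its link and word field may hold anything. Outside $T_\tau$, only $j$ has bit 1. Play starts in such a configuration for the first query.

*At a site* with team $T_\tau$ the rules are as follows.

- The movers of $T_\tau$ have the moving rule with target $(z^i,0)$, and its signalers display $\rho_\tau$.
- The counter and the word field keep their bits.
- The link is overwritten by constant writing rules. It records which of the two sites this is, and both addresses of the batch. It also records the team and address of the first site of the next batch of $z$, or the fact that there is none.
- Each player $i\notin T_\tau$ has the moving rule with target $(z^i+y,1)$, where $y$ is his report.

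The last rule is the only one that depends on payoffs or uses randomness, and it depends only on $u^i$.

The next profile is the return profile $z+\rho_\tau+ye_j$. Its syndrome determines $\tau$. It also determines $y$, which is the sum of the coordinates of its difference from $c(\rho_\tau)$.

*At a return profile*, each player outside $T_\tau$ has the moving rule that subtracts $y$ from his action and sets his bit to 0. The signalers have the moving rule that adds $v_\nu-\rho_\tau$ and keeps the bit 1, where $\nu$ is an entry node reserved for the value $y$. Outside the team only $j$ moves, so the next profile is $z+v_\nu$.

*The flowchart* reads the counter and the part of the link other than the addresses. Together with $y$, these determine whether the query succeeded and what the search does next. If the query succeeded and $j$ is the $\ell$th player outside the team, with $\ell\le w$, the flowchart writes the verdict into position $\ell$ of the word field. It then continues in one of three ways.

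(a) *Another query $(j',\beta')$, with the same $z$ and with team $T_{\tau'}$.* Copy the required address from the link to the movers of $T_{\tau'}$, and go to an exit labeled $(\tau',j',\beta')$. There each of these movers has the moving rule that adds his weight and keeps the bit 1. The word field of $T_{\tau'}$ keeps its bits. Every other player goes to the action $z^i$, with the bit required by the initial configuration, or 0 if none is required. This takes moving rules for the signalers of $T_\tau$ and writing rules for the rest.

(b) *The next $z$.* Jump to an initial configuration of its first query.

(c) *Halting.* Here $\tau=t$, and all queries at the second site have succeeded. The word field is preserved between these queries, and at least $w$ players lie outside $T_t$. So the field now holds the candidate's word.

If the word is "heavy", jump to the unique heavy profile assigned to $z$. Otherwise copy $\gamma$ to the movers of $T_t$. Set all bits outside $T_t$ to 0, and read the list $J$ one name at a time, setting these players' bits to 1. Then go to an exit with the following rules. The signalers and the register of $T_t$ go to $(z^i,0)$. Each mover of $T_t$ has the moving rule that adds his weight and sets his bit to 0. Each $i\notin T_t$ has the moving rule whose target is the state of the extra action $\pi(z^i)$. By (4), the next profile is the candidate, and all remaining bits are 0.

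We now count the nodes. A flowchart has at most $m$ entries, and the reading after each entry has $O(nBG)$ branches. Each branch needs $O(\ln m)$ further nodes. There are $O(nBG)$ exits, and the shared halting routine has $O(n\ln^2m)$ nodes. Over all teams this makes $O(mnBG^2\ln m)=O(m^3\ln^6m)$ nodes. So at most $m^4$ vectors are needed for large $m$, as promised in Step 3.

**Step 6: Convergence.** The two teams of a batch are disjoint, so every player is queried before the search halts. Hence it halts only at an equilibrium. If this equilibrium contains an extra action, everyone keeps his state from then on. Otherwise it is played forever by Lemma 2, since all our rules are writing or moving rules.

Suppose that the game has an equilibrium. Every profile is a candidate, and each cycle of the search takes a bounded number of periods. In the deterministic case, the search halts during the first cycle. In the stochastic case, it halts during each cycle with conditional probability at least $B^{-2n}$, and so it halts almost surely. ■
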